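# A SHORT PROOF OF THE GENERALIZED PERMANENT LABELLING THEOREM FOR THE SHORTEST PATH PROBLEM WITH TIME WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desrochers and Soumis showed that their generalized permanent labelling algorithm solves the shortest path problem with time windows (SPPTW) without revising a treated label. Durations are positive, costs are unrestricted and paths may repeat nodes.

This article derives the permanence of the labels, the validity of the buckets and the optimality of the result from one short induction along a path. The induction uses neither an optimality principle nor the order of treatment, and it holds whenever the (duration, cost) pairs are lexicographically non-negative. For integer times, the three original pseudo-polynomial bounds follow by counting.

## RÉSUMÉ

Cet article donne une preuve courte de la validité de l'algorithme de marquage permanent généralisé de Desrochers et Soumis. Les chemins peuvent repasser par un noeud et les couples (durée, coût) sont lexicographiquement positifs ou nuls. Une seule récurrence établit la permanence des étiquettes, la validité des seaux et l'optimalité du résultat. Pour des temps entiers, on retrouve les trois bornes de complexité d'origine.

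---

Column generation methods for vehicle routing repeatedly call for a cheapest path that respects time windows. Since the costs may be negative, labels cannot be made permanent in order of cost. The generalized permanent labelling algorithm (GPLA) of Desrochers and Soumis [2] orders them by time and then by cost, and allows any order within a bucket.

Their main result is that this algorithm is a correct label-setting method with pseudo-polynomial running time. It raises three questions. Why is a treated label final? Why may a bucket be treated in any order? Why is no efficient label missed? Theorem 1 below answers all three. The complete result is stated in Theorems 3 and 4, whose proofs assume nothing from the literature except the running time of a binary heap.

## 1. THE PROBLEM

Let $G=(N,A)$ be a network with $n$ nodes, $m\ge1$ arcs and no parallel arcs, with a source $p$ and a sink $q\neq p$. Node $i$ has a window $[a_i,b_i]$, and arc $(i,j)$ has a real duration $d_{ij}$ and a real cost $c_{ij}$.

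A path starts at $p$ at time $0\in[a_p,b_p]$. From node $i$ at time $T$ it may use arc $(i,j)$ if $T+d_{ij}\le b_j$, and it then visits $j$ at time $\max\{a_j,T+d_{ij}\}$. Paths formed in this way are *feasible*. As in [2], they need not be elementary. The SPPTW asks for a cheapest feasible path to $q$.

Between pairs of numbers, $<$, $\le$ and $\min$ always refer to the lexicographic order. This order is total and is preserved by translation. We assume that

$$\mu=\min_{(i,j)\in A}(d_{ij},c_{ij})\ \ge\ (0,0). \tag{1}$$

Condition (1) includes positive durations with arbitrary costs. It also includes the lexicographically positive arcs of Theorems 1 and 2 of [2].

## 2. LITERATURE REVIEW

### 2.1 The unconstrained problem

The sufficiency of Bellman's optimality conditions is classically proved by induction along a path. The proof of Theorem 1 is that induction, cut off at a threshold and with dominance in place of inequality. A close relative is the lemma of Hart, Nilsson and Raphael [6] that an optimal path to a node not yet closed contains an open node with an exact label.

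The buckets of [2] generalize those of Denardo and Fox [1]. The scalar fact behind them is that a label within one minimum arc length of the smallest untreated label is exact. Goldberg's caliber lemma [5] is a sharper form, and Theorem 2(a) below is the analogue for (time, cost) labels.

### 2.2 Problems with several labels per node

Dynamic programming for constrained paths goes back to Joksch [7], and lexicographic label setting is the basis of the multicriteria algorithm of Martins [9]. Desrosiers, Pelletier and Soumis [3] gave an optimality principle and a label-correcting method for the SPPTW. The algorithm, the bucket width and the three data structures studied here are those of [2].

Recent work contains detailed proofs for related algorithms. Maristany de las Casas et al. [8] treat a multiobjective Dijkstra algorithm. Szcześniak, Woźna-Szcześniak and Olszewski [11] extend Bellman's principle to partially ordered labels, under an assumption corresponding to (3) below. Petersen and Spoorendonk [10, Lemma 4] obtain permanence in a bucket algorithm from the order in which labels are created.

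It is also a known device to follow a path through labels that dominate its prefixes. Fulman and Mazumdar [4, Theorem A.1] use it to show that the first destination label removed from their queue is optimal. The contribution of the present article is to put these familiar ideas into a single statement, independent of any execution, from which the correctness of GPLA follows.

## 3. THE PROOF OF THE PERMANENT LABELLING THEOREM

### 3.1 Paths and labels

A *label* is a triple $x=(i,T,C)$ giving the last node, the time and the cost of some feasible path. Its *value* is $v(x)=(T,C)$. The path with no arcs has label $x_0=(p,0,0)$. For an arc $e=(i,j)$ with $T+d_{ij}\le b_j$, the *extension* of $x$ along $e$ is the label

$$xe=(j,\ \max\{a_j,T+d_{ij}\},\ C+c_{ij}).$$

**Definition 1.** Write $x\preceq y$ if $x$ and $y$ have the same node and neither the time nor the cost of $x$ exceeds that of $y$. Write $x\prec y$ if also $x\ne y$. A label $y$ is *efficient* if there is no label $x\prec y$. A set $Q$ *covers* $y$ if $x\preceq y$ for some $x\in Q$.

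The relation $\preceq$ is a partial order, and

$$x\prec y\ \Longrightarrow\ v(x)<v(y), \tag{2}$$

$$x\preceq y\ \text{ and }\ ye\text{ exists}\ \Longrightarrow\ xe\text{ exists and }xe\preceq ye, \tag{3}$$

$$v(xe)\ \ge\ v(x)+\mu. \tag{4}$$

Property (2) is immediate. Property (3) holds because an earlier time still passes the window test, and the formulas for $xe$ are non-decreasing in $T$ and $C$. Property (4) holds because each coordinate of $v(xe)$ is at least that of $v(x)+(d_{ij},c_{ij})$.

### 3.2 The covering property

In the next definition, $Q$ stands for the stored labels and $P$ for the treated ones. Nothing is assumed about how they were obtained.

**Definition 2.** A *state* is a pair $(P,Q)$ of finite sets of labels such that

1. the labels of $Q$ are pairwise incomparable under $\preceq$;
2. $Q$ covers $x_0$ and every extension of every label of $P$.

For a state, let $F=\min\{v(x):x\in Q-P\}$. If $Q\subseteq P$, put $F=F+\mu=\infty$.

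**Theorem 1.** *Assume (1). In any state, $Q$ covers every label $y$ with $v(y)<F+\mu$.*

**Proof.** We use induction on the number of arcs of a path with label $y$. If there are none, then $y=x_0$ is covered.

Otherwise $y=xe$, where $x$ is the label of the path without its last arc $e$. By (4) and (1), $v(x)<F\le F+\mu$, so by induction some $z\in Q$ satisfies $z\preceq x$. By (2), $v(z)<F$, and so $z\in P$. By (3), $ze$ exists and $ze\preceq y$. Since $Q$ covers $ze$, it covers $y$. □

### 3.3 Buckets and optimality

**Theorem 2.** *Assume (1). In any state:*

*(a) every $x\in Q$ with $v(x)\le F+\mu$ is efficient;*

*(b) if $Q\subseteq P$, then $Q$ covers every label and is exactly the set of efficient labels.*

**Proof.** (a) A label $y\prec x$ would have $v(y)<F+\mu$ by (2). Theorem 1 would then give $z\in Q$ with $z\preceq y\prec x$, but the labels of $Q$ are incomparable.

(b) Here $F=\infty$. All labels of $Q$ are efficient by (a), and all labels are covered by Theorem 1. An efficient label can be covered only by itself. □

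### 3.4 The label-setting algorithm

To *insert* $y$ into $Q$ is to do nothing if $Q$ covers $y$, and otherwise to add $y$ and delete every $z$ with $y\prec z$. This is the update $Q:=\mathrm{EFF}(Q\cup\{y\})$ of [2]. The algorithm is as follows.

**Step 1. Initialization.** Set $Q:=\{x_0\}$ and $P:=\emptyset$.

**Step 2. Opening a bucket.** If $Q\subseteq P$, stop. Otherwise set $U:=F+\mu$.

**Step 3. Choosing a label.** Choose any $x$ in the bucket $B=\{x\in Q-P: v(x)\le U\}$. If $B$ is empty, return to step 2.

**Step 4. Treatment.** Insert every extension of $x$ into $Q$ and add $x$ to $P$. Continue with either step 2 or step 3.

The choice in step 4 lets one proof serve several variants. The bucket may be emptied, or it may be left when only labels of value $U$ remain, which gives half-open buckets. One may also return to step 2 each time and treat a label of value $F$, which gives plain lexicographic order.

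**Theorem 3.** *Assume (1). In every execution:*

*(a) every label in the bucket at step 3 is efficient, so neither such a label nor a treated label is ever improved or deleted;*

*(b) the algorithm stops, having treated each efficient label once and no other label;*

*(c) a cheapest label at $q$ in the final set $Q$ is optimal, and there is no such label only if the problem is infeasible.*

**Proof.** An insertion keeps the labels of $Q$ incomparable, covers the inserted label and, by transitivity, uncovers nothing. So $(P,Q)$ is a state between steps.

(a) During the treatment of $x$, each new label satisfies $v(xe)\ge v(x)\ge F$ by (4) and (1). Hence $F$ never decreases, and $U\le F+\mu$ at step 3. Theorem 2(a) applies.

(b) A step 2 that does not stop is followed by a treatment, since $F\le U$. By (a), each treatment adds a new efficient label to $P$, and $P\subseteq Q$.

There are finitely many efficient labels. Indeed, those at one node have distinct times. Every time is at most $\max_i b_i$ and is obtained from $0$ or some $a_k$ by adding positive durations from a finite set, so only finitely many times occur. The algorithm therefore stops with $P=Q$, and Theorem 2(b) applies.

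(c) By Theorem 2(b), the final set $Q$ covers the label of every feasible path to $q$. □

The monotonicity of $F$ also gives the ordering assertion in Theorem 1 of [2]. If a label of value $F$ is always chosen, then $v(x)\le F\le v(y)$ for all $x\in P$ and $y\in Q-P$. Equality of $v(x)$ and $v(y)$ can occur, but only at different nodes.

To recover paths, store with each label the label whose treatment inserted it. That label was treated earlier and is never deleted, so the pointers lead back to $x_0$.

## 4. THE COMPLEXITY OF THE ALGORITHM

Suppose now that the windows and durations are integers, and count one operation for each addition or comparison. Put

$$w_i=b_i-a_i+1,\qquad D=\sum_{i\in N}w_i,\qquad d=\max_{i\in N}w_i .$$

Two of the three implementations in [2] use a table with one cell for each node and each time in its window. A new label is compared only with the occupant of its cell. This amounts to replacing $\preceq$ by the partial order "same node, same time and no greater cost".

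No new proof is needed for these versions. The new order satisfies (2) and (3), and labels with the same node and time are still comparable, so Section 3 applies word for word. "Efficient" now means cheapest for its node and time. The labels that are efficient in the original sense are then those strictly cheaper than every earlier entry at the same node. One pass extracts them in $O(D)$ operations.

**Theorem 4.** *Assume (1), integer windows and durations, and no isolated nodes. The algorithm can be implemented to solve the SPPTW within the bounds of Table 1.*

**Table 1: Bounds for the three implementations**

| Implementation | Memory | Time |
|---|---|---|
| lists | $O(m+D)$ | $O(D^2)$ |
| table | $O(m+D)$ | $O(nD)$ |
| table and heap | $O(m+D)$ | $O(md\log nd)$ |

**Proof.** Under either order, $Q$ holds at most $w_i$ labels at node $i$, and $P\subseteq Q$. This gives the memory bounds. It also shows that there are at most $D$ treatments and at most $\min\{nD,md\}$ examinations of arcs.

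*Lists.* Steps 2 and 3 each take one pass through $Q$ and occur $O(1)$ times per treatment. An insertion at node $j$ takes $O(w_j)$ operations. The extensions of one label lie at distinct nodes, so step 4 takes $O(D)$. The total is $O(D^2)$.

*Table.* Keep a clock $t$, initially $0$, such that no untreated label is earlier than $t$. Inspect the at most $n$ cells of time $t$. If they contain untreated labels, a cheapest one has value $F$. Treat it; its extensions are not earlier than $t$. Otherwise advance the clock to $\min\{\max\{a_i,t+1\}:b_i>t\}$, stopping if there is no such $i$. There are at most $D$ treatments and $D$ advances, and each takes $O(n)$ operations, including the inspection.

*Table and heap.* Keep $Q-P$ in a binary heap ordered by value, with pointers from the cells, and always treat its minimum. A treatment requires one removal from the heap. An examination of an arc requires at most one heap insertion or decrease of a key. Including the initialization of the table, this takes $O((D+md)\log D)$ operations. Finally, $D\le nd\le 2md$. □

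## 5. COMPARISON WITH EARLIER PROOFS

The usual proof for a label-setting method has three stages. Labels are shown to leave the queue in order, the treated labels are then shown to be efficient, and a last argument shows that none is missed. These stages are Lemmas 12 and 13 and Theorem 14 of [8], which must also deal with that algorithm's pruning and data structures. Buckets disturb the order used in the first stage, and [2] gives them a separate theorem. Table 2 compares the arguments.

**Table 2: What each conclusion rests on**

| Conclusion | Proof in [2] | Proof in [8] | Present proof |
|---|---|---|---|
| treated labels are final | induction on the number of treated labels | order of extraction and optimality principle | Theorem 1 |
| any order within a bucket | separate theorem | not considered | Theorem 1 |
| no efficient label is missed | implicit; optimality principle quoted from [3] | separate argument and optimality principle | Theorem 1 with $F=\infty$ |

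Doing without the optimality principle removes a real difficulty. When waiting is allowed, a sub-path of an efficient path need not be efficient. Take the arcs $(p,i)$, $(p,u)$, $(u,i)$ and $(i,q)$, each of duration 1 and cost 0. Give $q$ the window $[5,5]$ and the other nodes the window $[0,5]$. The path $p,u,i,q$ has the efficient label $(q,5,0)$, but its prefix has the label $(i,2,0)$, which is dominated by $(i,1,0)$. A proof based on the principle must therefore first select a suitable path for each efficient label. Theorem 1 applies to every feasible path.

With positive integer durations, the mere existence of a pseudo-polynomial algorithm also follows from the classical recursion on the acyclic network of (node, time) pairs. No simplification of that observation is claimed here. It does not give Theorem 3, which concerns an algorithm that discards dominated labels as it proceeds, and which allows real data and zero durations satisfying (1).

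## 6. CONCLUSION

When the arcs are lexicographically non-negative, the stored labels cover every label of value less than $F+\mu$, whatever the order of treatment has been. During the execution this makes every label in the bucket permanent, and at termination it gives optimality. For integer times, counting the labels gives the three bounds of Desrochers and Soumis. The same proof allows closed buckets and arcs of zero duration and zero cost.

## REFERENCES

[1] DENARDO, E.V. and FOX, B.L., Shortest-route methods: 1. Reaching, pruning, and buckets. Operations Research 27 (1979) 161-186.

[2] DESROCHERS, M. and SOUMIS, F., A generalized permanent labelling algorithm for the shortest path problem with time windows. Publication 394A, Centre de recherche sur les transports, Université de Montréal (1985, revised 1986). Also INFOR 26 (1988) 191-212.

[3] DESROSIERS, J., PELLETIER, P. and SOUMIS, F., Plus court chemin avec contraintes d'horaires. R.A.I.R.O. Recherche Opérationnelle 17 (1983) 357-377.

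[4] FULMAN, N. and MAZUMDAR, H., REST: Routing with En-route Seating Thresholds for pedestrian accessibility. arXiv:2611.07095 (2026).

[5] GOLDBERG, A.V., A practical shortest path algorithm with linear expected time. SIAM Journal on Computing 37 (2008) 1637-1655.

[6] HART, P.E., NILSSON, N.J. and RAPHAEL, B., A formal basis for the heuristic determination of minimum cost paths. IEEE Transactions on Systems Science and Cybernetics 4 (1968) 100-107.

[7] JOKSCH, H.C., The shortest route problem with constraints. Journal of Mathematical Analysis and Applications 14 (1966) 191-197.

[8] MARISTANY DE LAS CASAS, P., KRAUS, L., SEDEÑO-NODA, A. and BORNDÖRFER, R., Targeted multiobjective Dijkstra algorithm. arXiv:2110.10978 (2021).

[9] MARTINS, E.Q.V., On a multicriteria shortest path problem. European Journal of Operational Research 16 (1984) 236-245.

[10] PETERSEN, B. and SPOORENDONK, S., A parallel pull labelling algorithm for the resource constrained shortest path problem. arXiv:2511.01397 (2025, revised 2026).

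[11] SZCZEŚNIAK, I., WOŹNA-SZCZEŚNIAK, B. and OLSZEWSKI, I., Generic Dijkstra. arXiv:2204.13547 (2022).
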